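# THE PRICE HAS A PRICE: THE LABEL COST OF FORECASTING THE SHORTLIST FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank law of verification-free selection prices the coverage–selection gap through $S_L(K)$, the probability that the truth is among the $L$ most frequent of $K$ sampled answers. We ask how many labelled problems $n$ are needed to forecast it when each reveals only $k<K$ i.i.d. answers. Our results are asymptotic in $K$, at fixed additive error, and worst-case over priors on finite alphabets of any size.

When $k$ and $L$ are fixed powers of $K$ below the first, $\log n=(K/k)\sqrt{KL}$ up to a factor $K^{o(1)}$, provided $k$ is polynomially above $K^{3/4}L^{1/4}$. Polynomially below that threshold, no number of problems suffices. Allowing the forecast one bit of slack in depth replaces $L$ by $1/L$ in both formulas. At fixed depth and $K/k\to t\in(1,2]$, the cost is $\log n=K^{c(t)+o(1)}$ with $c(t)=(t-1)/(1+\sqrt{2t})^2$. In particular, forecasting one doubling of the budget takes $\exp(K^{1/9+o(1)})$ problems.

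## 1 INTRODUCTION

A labelled probe is the natural way to decide whether repeated sampling will pay. Anonymous (2026) show that the top-$L$ shortlist converges to $\mathbb P[R^*\le L]$, where $R^*$ is the truth's rank by model probability, and they read $\log_2L$ as a price in oracle bits. They predict the finite-budget frontier with median error 0.002 and recommend measuring the price on a small, heavily sampled probe. Their test stops at one eighth of the held-out sample bank.

*How far can such a prediction be pushed?* Up to the size of the bank, subsampling works. Beyond it, one might pool many problems to make up for missing samples, as one can for coverage. We determine the worst-case cost of doing so in two regimes.

**Contributions.**

1. **One bit reverses the effect of depth.** For polynomial extrapolation we find the exponent of the logarithmic label cost at every polynomial depth, except at the threshold where the cost becomes infinite (Theorem 2.1). Deeper shortlists are harder to forecast exactly and easier to forecast within one bit.
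2. **A sharp exponent for constant-factor extrapolation.** At fixed depth, extending the budget by any fixed factor needs stretched-exponentially many problems. We find the exponent for all factors up to two (Theorem 2.2). The lower bound holds even when $R^*=1$ on every problem.

**Scope.** The forecaster sees sampled answers and gold labels. It has no access to the model's answer probabilities and must work for every prior. The examples use many answers and small pass@1.

## 2 THE COST OF A FORECAST

**Setup.** A problem is a pair $(a^*,\theta)\sim\mathcal D$, consisting of the truth and a distribution on a finite alphabet.

**Assumption 1** (Independent sampling). Problems are independent draws from $\mathcal D$. Given a problem, its sampled answers are i.i.d. from $\theta$.

Draw $K$ answers and order them by count, breaking ties uniformly. Let $N_*$ be the truth's count and $Z$ the number of wrong answers ahead of it. Then
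$$S_L(K)=\mathbb P[N_*\ge1,\ Z<L].$$

A *probe* reveals $a^*$ and $k$ answers for each of $n$ problems. Fix $0<\varepsilon<1/2$. A *forecast with $b$ bits of slack*, for $b\in\{0,1\}$, is a possibly randomized function $\hat S$ of the probe such that
$$\mathbb P\big[S_L(K)-\varepsilon\le\hat S\le S_{2^bL}(K)+\varepsilon\big]\ge2/3$$
for every finite alphabet and every prior. Let $n_b$ be the least $n$ for which one exists.

**Theorem 2.1** (Depth law). *Fix $0<\kappa<1$, $0\le\ell<1$ and $b\in\{0,1\}$. Put $k=\lfloor K^\kappa\rfloor$, $L=\lfloor K^\ell\rfloor$ and*
$$\kappa_0=\frac{3+\ell}4,\qquad \kappa_1=\frac{3-\ell}4.$$
*Under Assumption 1, as $K\to\infty$:*

*(i) If $\kappa>\kappa_b$, then $\log n_b=K^{2\kappa_b-\kappa+o(1)}$.*

*(ii) If $\kappa<\kappa_b$, then $n_b=\infty$ for large $K$. There are two priors with identical probe laws and coverage tending to one, such that $S_L(K)$ and $\mathbb P[R^*\le L]$ tend to one under the first, while $S_{2^bL}(K)$ and $\mathbb P[R^*\le2^bL]$ tend to zero under the second.*

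At depth $\sqrt K$, an exact forecast needs about $K^{7/8}$ samples per problem, while one bit of slack lowers this to $K^{5/8}$. Since $\kappa_0\to1$ as $\ell\to1$, no polynomial extrapolation works at all exact depths, even with unlimited problems.

**Theorem 2.2** (Constant-factor law). *Fix $L\ge1$, $1<t\le2$ and $b\in\{0,1\}$, and put $k=\lfloor K/t\rfloor$. Under Assumption 1, as $K\to\infty$,*
$$\log n_b=K^{c(t)+o(1)},\qquad c(t)=\frac{t-1}{(1+\sqrt{2t})^2}.$$
*The lower bound holds for priors with $R^*=1$ on every problem. The upper bound holds for every fixed $t>1$.*

Thus knowing the limiting frontier exactly does not reduce the exponent.

## 3 WHY PROBLEMS ARE A POOR SUBSTITUTE FOR SAMPLES

**Two costs multiply.** The event $Z<L$ can be approximated by a polynomial in $Z$ of degree $D\approx\sqrt{KL}$, or $D\approx\sqrt{K/L}$ with slack. Each term involves at most $D$ rivals, and extrapolating their counts costs about $K/k$ each in the exponent. The lower bounds in Appendix B match moments at both levels, so these costs multiply there too.

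**Exact depth needs a third level.** Independent rivals make $Z$ fluctuate by about $\sqrt L$, whereas we must separate rank $L$ from rank $L+1$. Conditioning on the rank destroys the matching moments. A Fourier argument restores the indistinguishability after a negligible change to the priors.

**Near the probe budget, a screen lowers the degree.** When $K/k$ is bounded, the probe can discard problems with more than about $K^{2c(t)}$ rivals ahead of the truth. Degree about $K^{c(t)}$ then suffices (Appendix D). Appendix C hides that many overtaking rivals, using only answers lighter than the truth.

## 4 RELATED WORK

**Forecasting repeated sampling.** Coverage at budget $K$ is consistently estimable exactly when $K=o(k\min\{k,\log n\})$ (Zhang et al., 2026, as summarized by Lin et al., 2026). Zhang & Amini (2026) and Lin et al. (2026) give minimax rates for limiting vote accuracy with a fixed number of answers. Here the alphabet and the depth may grow.

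**Approximate degree.** The closest mathematical precedent is the exponent $3/4$ for surjectivity and high-order distinctness (Bun et al., 2018; Sherstov, 2018; Mande et al., 2020). Our threshold at $\ell=0$ is a sampling analogue of those results. Our contribution is the finite label cost and its dependence on depth and slack. The two outer degrees are due to Paturi (1992) and Nayak & Wu (1999). Lemma A.3 adapts the square-spaced constructions of Špalek (2008) and Bun et al. Expanding into terms that involve few symbols follows Sherstov. Huang & Viola (2022) study related tradeoffs between degree and coefficient size.

**Statistical tools.** Complex-analytic mixture bounds appear in population recovery (Polyanskiy et al., 2017; De et al., 2020). Sparse alternatives and tail-count tests come from Ingster (1997) and Donoho & Jin (2004). Lemma D.1 uses the Bernstein–Durrmeyer spectrum (Derriennic, 1985), which Zhang & Amini use for two answers.

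## 5 DISCUSSION

**What a probe should report.** Without assumptions on the answer distribution, a probe should be sampled at the intended budget. If it must be much smaller, Theorem 2.1 favours reporting a large price to within a bit.

**Limitations.** For $t>2$ we only place the exponent between $1/9$ and $c(t)$. We do not treat $\kappa=\kappa_b$. The estimators are not computationally efficient. The asymptotics are slow, since $(10^4)^{1/9}<3$, so they give no numerical verdict on current benchmarks.

## 6 CONCLUSION

The shortlist frontier is cheap to measure up to the probe's budget. Any fixed factor beyond it costs stretched-exponentially many labels in the worst case. At polynomial distances, one bit of slack can decide whether a forecast is possible at all.

## A NOTATION AND TOOLS

For signed or complex measures, $\|\cdot\|$ is the $\ell^1$ norm. KL denotes Bernoulli relative entropy. Constants may depend on fixed parameters, and "with high probability" means $1-o(1)$.

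We use two published facts. For integers $1\le j<n$ and $0<\theta\le j/n$, put $A^2=n\,\mathrm{KL}(j/n\|\theta)$. Then
$$\frac{e^{-A^2}}{C(1+A)}\le1-\Phi(\sqrt2A)\le\mathbb P[\mathrm{Bin}(n,\theta)\ge j]\le e^{-A^2},\tag{1}$$
where $\Phi$ is the normal CDF. The middle inequality is from Serov & Zubkov (2012).

If $Y$ counts the cells of a multinomial that reach prescribed thresholds, negative association (Dubhashi & Ranjan, 1998) gives
$$\mathbb P[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8},\qquad \mathbb P[Y\ge m]\le2^{-m}\quad(m\ge6\,\mathbb EY).\tag{2}$$

In the examples the truth is a fixed letter. Answers have positive weights $x_a$ with sum $X$, and $\theta=x/X$. Given a rate $\rho$ and a measure $\sigma$ on weights, let $\mathsf P\sigma$ be the induced measure on independent $\mathrm{Poi}(\rho x_a)$ counts. Two priors are *separated* if $S_L(K)\to1$ under the first and $S_{2^bL}(K)\to0$ under the second.

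**Lemma A.1** (Two priors). *Let $\mathcal D_0,\mathcal D_1$ be separated, with $\rho X\ge k'>k$ throughout their supports. Put*
$$\tau=\|\mathsf P(\mathcal D_0-\mathcal D_1)\|+4e^{-(k'-k)^2/(2k')}.$$
*Then $n_b\ge2/(3\tau)$ for large $K$. If $(2e)^k\tau\to0$, changing each prior by $o(1)$ in norm makes their probe laws identical.*

*Proof.* The Poisson total is below $k$ with probability at most $e^{-(k'-k)^2/(2k')}$. Otherwise, the first $k$ observations in a random order are i.i.d. from $\theta$. So the two $k$-sample laws differ by at most $\tau$ in norm. Thresholding a forecast at $1/2$ tests between the priors, which requires $n\tau/2\ge1/3$.

By polarization, the uniform law on reorderings of $(a_1,\dots,a_k)$ equals
$$\frac1{k!}\sum_{\emptyset\ne I\subseteq[k]}(-1)^{k-|I|}|I|^k\,\theta_I^{\otimes k},$$
where $\theta_I$ is the empirical law of $(a_i)_{i\in I}$. The absolute coefficients sum to at most $(2e)^k$. The difference of the two $k$-sample laws is exchangeable. It therefore equals $\int\theta^{\otimes k}d\sigma$ for some $\sigma$ of total mass zero and norm at most $(2e)^k\tau$. Normalize $\mathcal D_0+\sigma^-$ and $\mathcal D_1+\sigma^+$. □

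**Lemma A.2** (Mixing). *Let $Q_z=(1-z)Q_0+zQ_1$ for laws $Q_0,Q_1$. If laws $\pi_0,\pi_1$ on $[0,1]$ share their first $J$ moments, then for $R\ge2$,*
$$\Big\|\int Q_w^{\otimes r}\,d(\pi_0-\pi_1)(w)\Big\|\le R^{-J}\max_{|z|=R}\|Q_z\|^r.$$

*Proof.* By Cauchy's estimate, the coefficient of $z^j$ in $Q_z^{\otimes r}$ has norm at most $R^{-j}\max\|Q_z\|^r$. Terms with $j\le J$ cancel, and every other moment differs by at most one. Sum over $j>J$. □

**Lemma A.3** (Matching moments). *Fix an integer $q\ge1$ and let $\Gamma\to\infty$. For every $d\ge1$ there are laws $\alpha_0,\alpha_1$ with disjoint supports in $\{0,\dots,q\}\cup\{\Gamma i^2:1\le i\le d\}$ that share their first $d$ moments. Uniformly in $d$, the far nodes $\Gamma i^2$ have total mass $O(\Gamma^{-q})$, and*
$$\alpha_1(j)-\alpha_0(j)\to2^{1-q}(-1)^{q-j}\binom qj\qquad(0\le j\le q).$$

*Proof.* On these nodes define
$$\psi(x)=(-1)^qq!\,\frac{\prod_{i\le d}\Gamma i^2}{\prod_{y\ne x}(y-x)}.$$
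This is a multiple of a divided difference, so it annihilates polynomials of degree at most $q+d-1$. For $j\le q$, we have $\psi(j)=(-1)^{q-j}\binom qj(1+O(1/\Gamma))$. Also
$$\prod_{l\le d,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(d!)^2}{(d-i)!(d+i)!}\le2,$$
so $|\psi(\Gamma i^2)|=O((\Gamma i^2)^{-q})$. Normalize $\psi^+$ to get $\alpha_1$ and $\psi^-$ to get $\alpha_0$. □

Take $q=1$, $\Gamma=\log K$ and $d=J$, and rescale to $[0,1]$. This gives laws with $J$ equal moments and
$$\pi_0\{0\}\to1,\qquad \pi_1\{1/(J^2\log K)\}\to1.\tag{3}$$

## B LOWER BOUNDS FOR THEOREM 2.1

Put $\kappa'=\max(\kappa,\kappa_b)<1$ and $k'=2K^{\kappa'}$. For every large fixed $q$ we construct separated priors with
$$\|\mathsf P(\mathcal D_0-\mathcal D_1)\|\le\exp\big(-K^{2\kappa_b-\kappa'-5/q}\big).\tag{4}$$
They also have the coverage and mass ranks stated in (ii).

Since $2\kappa_b-\kappa'\le\kappa'$, the other term of $\tau$ is smaller than this bound. In case (i), apply Lemma A.1 and let $q$ be arbitrarily large. In case (ii), choose $q$ with $\kappa_b-5/q>\kappa$, so that $(2e)^k\tau\to0$.

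### B.1 One rival

Set
$$r=\lfloor K/\log^2K\rfloor,\qquad\Gamma=K^{3/q},\qquad\rho=2k'/r,\qquad d=\lfloor1/(8e\rho\Gamma)\rfloor.$$
Then $d=K^{1-\kappa'-3/q+o(1)}$ is polynomially large. Take $\alpha_0,\alpha_1$ from Lemma A.3 and write $\alpha_w=(1-w)\alpha_0+w\alpha_1$.

The truth has weight $q+\frac12$. A *rival with parameter $w$* has weight $1+\xi$, with $\xi\sim\alpha_w$. Call it *heavy* if it outweighs the truth. This has probability $O(K^{-3})$ under $\alpha_0$, and probability tending to $\eta=2^{1-q}$ under $\alpha_1$.

We use between $r/2$ and $2r$ wrong answers, so $\rho X\ge k'$. Suppose no far node occurs. Then $X=O(r)$, and all weights lie in $[1,q+1]$. By Chernoff's bound, with high probability every count at budget $K$ is within $K/(5X)=\Omega(\log^2K)$ of its mean. On that event the truth is sampled and
$$Z=R^*-1=\text{the number of heavy rivals}.\tag{5}$$

Let $Q_i$ be the law of a rival's Poisson count under $\alpha_i$. In the power series of $\mathrm{Poi}(\lambda)$, the coefficient of $\lambda^m$ has norm at most $2^m/m!$. Weights are at most $2\Gamma d^2$ and share $d$ moments, so
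$$\|Q_1-Q_0\|\le\sum_{m>d}\frac{(4\rho\Gamma d^2)^m}{m!}\le\sum_{m>d}(4e\rho\Gamma d)^m\le2^{-d}.$$

Now let $\Pi_i$ be the law of at most $r$ conditionally independent rivals with a common parameter $w\sim\pi_i$. If $\pi_0,\pi_1$ share $J$ moments, Lemma A.2 with $R=2^{d/2}$ gives
$$\|\mathsf P(\Pi_1-\Pi_0)\|\le2^{-dJ/2}(1+2^{-d/2})^r\le2^{1-dJ/2}.\tag{6}$$

### B.2 One bit of slack

Use $r$ rivals and the laws (3), with $J=\lfloor\sqrt{r/L}/\log K\rfloor$. With high probability, the first prior has no heavy rival. Under the second, with high probability the heavy count is binomial with mean $\Omega(L\log K)$ and exceeds $2L$.

By (5) the priors are separated. Since $dJ=K^{2\kappa_1-\kappa'-3/q+o(1)}$, (6) gives (4). The same pair handles $b=0$ when $\ell=0$.

### B.3 Exact depth

Let $\ell>0$. Form $M=\lfloor L/\log^3K\rfloor$ blocks of $r_0=\lfloor r/M\rfloor$ rivals.

**One block.** Apply Lemma A.3 again with the same $q$ and $\Gamma$, now matching $J=\lfloor\sqrt{r_0/\Gamma}\rfloor$ moments. Divide its nodes by $r_0$ to obtain $\pi_0,\pi_1$ on $[0,1]$. The resulting block laws $\Pi_0,\Pi_1$ satisfy (6).

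Let $h$ be a block's heavy count. At $w=j/r_0$ with $j\le q$, its law tends to $\mathrm{Poi}(j\eta)$ in norm. Hence, uniformly in $\omega$,
$$\int e^{i\omega h}\,d(\Pi_1-\Pi_0)\to\eta\big(e^{\eta(e^{i\omega}-1)}-1\big)^q.\tag{7}$$
For fixed small $\delta>0$, the limit is bounded away from zero on $\delta\le|\omega|\le\pi$.

Put $\Pi=(\Pi_0+\Pi_1)/2$ and $g=d(\Pi_1-\Pi_0)/d\Pi$. Then $|g|\le2$, and $\|g\|_2=\Omega(1)$ by (7). In $L^2(\Pi)$, write $e^{i\omega h}=u_\omega+v_\omega$, where $u_\omega$ is the orthogonal projection onto $g$. There is a constant $\beta>0$ such that, for $\delta\le|\omega|\le\pi$,
$$\|u_\omega\|_2^2\ge2\beta,\qquad\|\mathsf P(u_\omega\Pi)\|\le C2^{-dJ/2},\qquad\|\mathsf P(v_\omega\Pi)\|\le1.$$

**All blocks.** Let $H$ be the total heavy count under $\Pi^{\otimes M}$. Expand $e^{i\omega H}=(u_\omega+v_\omega)^{\otimes M}$ into $2^M$ orthogonal terms. Call a term *low* if it has fewer than $\beta M$ factors $u_\omega$. The sum of the low terms has squared $L^2$ norm
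$$\mathbb P\big[\mathrm{Bin}(M,\|u_\omega\|_2^2)<\beta M\big]\le e^{-\beta M/4}.\tag{8}$$
The remaining terms have mean zero, because $g$ does. As densities against $\Pi^{\otimes M}$, their total image under $\mathsf P$ has norm at most
$$2^M(C2^{-dJ/2})^{\beta M}=e^{-\Omega(MdJ)}.\tag{9}$$

**Isolating adjacent ranks.** Fix a real even Schwartz function $\varphi$ whose Fourier transform is one on $[-1,1]$ and vanishes outside $[-2,2]$. On the integers, define
$$\nu(s)=\mathbf 1\{s=0\}-\mathbf 1\{s=1\}-\delta\varphi(\delta s)+\delta\varphi(\delta(s-1)).$$
The last two terms together have $\ell^1$ norm at most $\delta\|\varphi'\|_1$. By Poisson summation, the Fourier series of $\nu$ vanishes on $|\omega|\le\delta$.

Let $s_0$ be a mode of $H$, and put $p_0=\mathbb P[H=s_0]\ge1/(r+1)$. For $i=0,1$, let $\mathcal E_i$ be the restriction of $p_0^{-1}\Pi^{\otimes M}$ to $\{H=s_0+i\}$. Every value of $H$ has probability at most $p_0$, so
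$$\Psi=p_0^{-1}\nu(H-s_0)\,\Pi^{\otimes M}$$
is within $O(\delta)$ of $\mathcal E_0-\mathcal E_1$.

Write $\nu(H-s_0)$ by Fourier inversion, delete the low terms at each frequency, and take real parts. Call the resulting measure $\Psi'$. Since $M$ is polynomially large, (8) and (9) give
$$\|\Psi'-\Psi\|=o(1),\qquad\|\mathsf P\Psi'\|\le e^{-\Omega(MdJ)}.$$
Moreover, $\Psi'$ has total mass zero, while $\mathcal E_0$ has mass one. The normalized positive and negative parts of $\Psi'$ are therefore priors $\mathcal D_0,\mathcal D_1$ within $O(\delta)+o(1)$ of $\mathcal E_0,\mathcal E_1$. They satisfy (4), because
$$MdJ=K^{2\kappa_0-\kappa'-9/(2q)+o(1)}.$$

**Separation.** Under $\Pi^{\otimes M}$, the probability that any far node occurs, or that some block has $h>\log^2K$, is $O(K^{-2})=o(p_0)$. These events are thus negligible under $\mathcal E_i$, and $s_0\le M\log^2K<L$.

Add $L-1-s_0$ fixed wrong answers of weight $q+1$. This does not affect (4). By (5), both the mass rank and the count rank equal $L+i$ under $\mathcal D_i$, with probability $1-O(\delta)-o(1)$. For each fixed $\delta$ all bounds hold for large $K$, so we may let $\delta\to0$ sufficiently slowly. □

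## C LOWER BOUND FOR THEOREM 2.2

Put $g=1/(1+\sqrt{2t})$, $c=(t-1)g^2$ and $\alpha=1+\sqrt{t/2}$. The condition $t\le2$ gives $1<\alpha\le2$. Direct substitution shows
$$(1-g)^2=2tg^2,\qquad1-2g-2c=g^2,\qquad1-2g\alpha+2g^2\alpha(\alpha-1)=c.\tag{10}$$
Fix $0<\gamma<c$, and choose $\delta>0$ with $(g+2\delta)^2<g^2+\gamma$.

**The priors.** Take $r=\lfloor K/\log^4K\rfloor$ rivals and put $u=\sqrt{2r\log r/K}$. An answer at *level* $v$ has weight $1+vu$. The truth has level $1+\delta$.

Set $J=\lfloor r^{c-\gamma}\rfloor$ and $\eta=r^{-2g-\gamma}$. Under $\mathcal D_i$, draw $w\sim\pi_i$ from (3). Independently raise each rival to level $1-g$ with probability $w\eta$, and otherwise leave it at level zero. We always have $R^*=1$ and $r\le X=(1+o(1))r$.

**Separation.** For fixed $v'>v$, (1) shows that an answer at level $v$ has count above $(K/X)(1+v'u)$ with probability $r^{-(v'-v)^2+o(1)}$. By Chebyshev's inequality, the truth's count lies between the thresholds $v'=1+\delta/2$ and $v'=1+2\delta$ with high probability.

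If $w=0$, a union bound shows that with high probability no rival reaches the lower threshold. If $w=1/(J^2\log K)$, then by (10) there are $r^{g^2+\gamma+o(1)}$ raised rivals with high probability. Each passes the upper threshold with probability $r^{-(g+2\delta)^2+o(1)}$. By (2), more than $2L$ do so with high probability.

**Indistinguishability.** Take $k'=k+k^{3/4}$ and $\rho=k'/r$. Let $\mathcal L$ be the likelihood ratio of a raised rival's Poisson count against $Q_0=\mathrm{Poi}(\rho)$. With $y=(1-g)u\to0$,
$$\log\mathbb E_{Q_0}\mathcal L^\alpha=\rho\big[(1+y)^\alpha-1-\alpha y\big]=\big(2g^2\alpha(\alpha-1)+o(1)\big)\log r.$$

For complex $\zeta$,
$$|1+\zeta|-1-\operatorname{Re}\zeta\le\min(2|\zeta|,|\zeta|^2/2)\le2|\zeta|^\alpha.$$
A rival's count law $Q_z$ has density $1+z\eta(\mathcal L-1)$ against $Q_0$. Thus for $|z|=2$, (10) gives
$$r\log\|Q_z\|\le8r\eta^\alpha(1+\mathbb E_{Q_0}\mathcal L^\alpha)=r^{c-\alpha\gamma+o(1)}=o(J).$$

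By Lemma A.2, $\tau\le2^{-(1-o(1))J}+e^{-\Omega(\sqrt k)}$. Since $c<1/2$, Lemma A.1 yields $\log n_b\ge K^{c-\gamma-o(1)}$. Let $\gamma\downarrow0$. □

## D UPPER BOUNDS

It suffices to construct a per-problem statistic, bounded by $\mathcal M$, whose mean is within $\varepsilon/2$ of the target interval. Averaging over $O(1+\mathcal M^2)$ problems then gives a forecast.

Relabel each problem by an independent random map into $\{1,\dots,K^3\}$, and break ties by label. The map is injective on the truth and $K$ fresh samples with probability $1-O(1/K)$. On that event it orders ties uniformly. We may therefore assume an alphabet of size $K^3$ and a fixed tie order.

### D.1 Estimating a polynomial of the rank

**Lemma D.1** (Few categories). *Let $f$ be a function of the counts of $K$ samples in $d\ge2$ categories, with $|f|\le1$. If $d\le m\le k/2$ and $k\le K$, there is a function $\hat f$ of $k$ samples with*
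$$\sup_\theta|\mathbb E_\theta\hat f-\mathbb E_\theta f|\le(3K)^de^{-m^2/(8K)},\qquad\|\hat f\|_\infty\le(3K)^de^{2m^2/k}.$$

*Proof.* Give $\theta$ the uniform law on the simplex. The counts of $n$ samples are then uniform on at most $(n+1)^d$ vectors. Let $\mathsf B_n$ send a function of these counts to its conditional mean given $\theta$. Its $L^2$ adjoint is posterior expectation.

The Dirichlet and multinomial moment formulas show that $\mathsf B_n\mathsf B_n^*$ multiplies a monomial of degree $j\le n$ by
$$s_{n,j}=\prod_{i<j}\frac{n-i}{n+d+i},$$
up to terms of lower degree. Being self-adjoint, it acts as this scalar on the orthogonal polynomials of degree $j$.

Let $h_j$ be the degree-$j$ orthogonal component of $\mathsf B_Kf$. From $\|h_j\|_2^2=\langle f,\mathsf B_K^*h_j\rangle$ we get $\|h_j\|_2\le\sqrt{s_{K,j}}$. The statistic $f_{n,j}=\mathsf B_n^*h_j/s_{n,j}$ is unbiased for $h_j$, and
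$$\|h_j\|_\infty\le\|f_{n,j}\|_\infty\le(n+1)^{d/2}\sqrt{s_{K,j}/s_{n,j}}.$$

Take $\hat f=\sum_{j\le m}f_{k,j}$. Its size is bounded using $1/s_{k,j}\le e^{2j(d+j)/k}\le e^{4m^2/k}$. For the omitted components $m<j\le K$, use $n=2K$ and
$$\frac{s_{K,j}}{s_{2K,j}}\le\prod_{i<j}\frac{2K-2i}{2K-i}\le e^{-j(j-1)/(4K)}.\qquad\square$$

**Lemma D.2** (Rank polynomials). *Let $p$ have degree at most $D\ge1$, with $|p|\le2$ on $\{0,\dots,D\}$. Suppose $CKD\log K\le k^2\le K^2$. For each $j\ge1$, the quantity*
$$G_j=\mathbb E_\theta[\mathbf 1\{N_*=j\}\,p(Z)]$$
*has an estimator $\hat G_j$, based on $a^*$ and $k$ samples, with bias at most $K^{-2}$ and size $\exp(O(KD\log K/k))$. Also $|p|\le K^{O(D)}$ on $\{0,\dots,K\}$.*

*Proof.* Newton's formula gives $p(Z)=\sum_{i\le D}\Delta^ip(0)\binom Zi$, with $|\Delta^ip(0)|\le2^{i+1}$. This proves the last claim.

The number $\binom Zi$ counts the $i$-sets of wrong answers that are all ahead of the truth. So $G_j$ is a combination of probabilities of events on at most $D+2$ categories, with total absolute coefficient $K^{O(D)}$. Apply Lemma D.1 to each, with $m$ a sufficiently large multiple of $\sqrt{KD\log K}$. □

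For $L\le L'\le m$, there is a polynomial $p$ of degree $O(\sqrt{mL'}/(L'-L+1))$ such that
$$\mathbf 1\{z<L\}-\varepsilon/4\le p(z)\le\mathbf 1\{z<L'\}+\varepsilon/4\qquad(z=0,\dots,m).\tag{11}$$
Indeed, under $z=m\sin^2(\phi/2)$, the points $L-1$ and $L'$ are at least $(L'-L+1)/\sqrt{mL'}$ apart in $\phi$. Join the values one and zero linearly between them, and extend evenly and periodically. Jackson's theorem approximates this function by a cosine polynomial of degree $D$, with error $O(1/D)$ times its Lipschitz constant. That cosine polynomial is a polynomial of degree $D$ in $z$.

### D.2 Theorem 2.1(i)

Use (11) with $m=K$ and $L'=2^bL$. The degree is $D=K^{2\kappa_b-1+o(1)}<K$, so Lemma D.2 applies when $\kappa>\kappa_b$. Since $Z\le K$ whenever $N_*\ge1$, the statistic $\sum_{j=1}^K\hat G_j$ has the required mean. Its size is $\exp(K^{2\kappa_b-\kappa+o(1)})$. □

### D.3 A screen for overtaking rivals

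Fix $t'>t$. For the rest of the proof, put $\rho=1/t'$ and $c=c(t')<1/2$. Then
$$c\,(1+\sqrt{2\rho})^2=(1-c)(1-\rho).\tag{12}$$

**Lemma D.3** (Tail comparison). *Let $K/2\le K'\le K$, $k_1=\lfloor\rho K'\rfloor$ and $1\le j\le K^{1-c}+1$. There is an integer $y$, independent of $\theta$, such that $F=\mathbb P[\mathrm{Bin}(K',\theta)\ge j]$ and $f=\mathbb P[\mathrm{Bin}(k_1,\theta)\ge y]$ satisfy*
$$K^{-c-o(1)}(F-K^{-4})\le f\le K^{c+o(1)}(F+\theta+K^{-4}),$$
*uniformly in $K'$, $j$ and $\theta\in[0,1]$.*

*Proof.* Write $k_2=K'-k_1$, $\rho_1=k_1/K'$ and $v=j/K'$. For $y\in[\rho_1j,j]$, put $v_1=y/k_1$ and $v_2=(j-y)/k_2$. Thus $v_2\le v\le v_1=o(1)$. Define
$$V^2(y)=k_1\mathrm{KL}(v_1\|v)+k_2\mathrm{KL}(v_2\|v).$$

**Choosing $y$.** Take the least integer in this interval with $V^2(y)\ge c\log K$, or $y=j$ if there is none. The function $V^2$ starts at zero and has derivative
$$0\le\log\frac{v_1(1-v_2)}{v_2(1-v_1)}\le\log\frac{Cj}{j-y}.$$
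If $j\le\log^2K$, a unit step increases it by $O(\log\log K)$. If $j>\log^2K$, the bound $V^2\ge k_2(v-v_2)^2/(2v)$ forces $j-y=\Omega(j)$ up to the crossing, so the last step is $O(1)$. In both cases
$$V^2\le(c+o(1))\log K.$$
Integrating the derivative also gives $V^2=O(j)$. So if $y<j$, then $V^2\ge c\log K$ and $y=\Omega(\log K)$.

The case $\theta=0$ is trivial. For $0<\theta\le v$, put
$$A^2=K'\mathrm{KL}(v\|\theta),\qquad U^2=k_1\mathrm{KL}(v_1\|\theta),\qquad W^2=k_2\mathrm{KL}(v_2\|\theta).$$
Expanding the logarithms gives $U^2+W^2=A^2+V^2$.

**The lower estimate.** If $A^2>4\log K$, then $F\le K^{-4}$. Otherwise (1) and $U^2\le A^2+V^2$ give $f\ge K^{-c-o(1)}e^{-A^2}\ge K^{-c-o(1)}F$. At $\theta=v$ we get $f\ge K^{-c-o(1)}$, and monotonicity covers $\theta>v$.

**The upper estimate.** We have $F\ge f\cdot\mathbb P[\mathrm{Bin}(k_2,\theta)\ge j-y]$. If $y=j$ or $\theta\ge v_2$, the last factor is at least $1/2$ by (1). So assume $y<j$ and $\theta<v_2$.

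If $W^2\le2c\log K$, then $f\le e^{-U^2}\le K^ce^{-A^2}$. By (1), this is at most $K^{c+o(1)}(F+K^{-4})$.

Suppose instead that $W^2>2c\log K$. For $\phi(x)=\mathrm{KL}(x\|\theta)$, the function $\sqrt\phi$ is concave on $[\theta,1/2]$. Indeed, $\phi'^2-2\phi\phi''$ vanishes at $\theta$ and has derivative $-2\phi\phi'''\ge0$. Hence
$$A\ge\sqrt{\rho_1}\,U+\sqrt{1-\rho_1}\,W.$$
Substituting into $V^2=U^2+W^2-A^2$ gives
$$V\le\sqrt{1-\rho_1}\,U-\sqrt{\rho_1}\,W,$$
where the right side is nonnegative because $v_1\ge v_2>\theta$. Now (12) yields $U^2\ge(1-c-o(1))\log K$, so $f\le K^{c-1+o(1)}$. This suffices when $\theta\ge1/K$. When $\theta<1/K$, use $f\le1/y!\le K^{-4}$. □

### D.4 Theorem 2.2

It suffices to treat $b=0$. Fix a small $\delta>0$. Apply (11) with $L'=L$ and $m=\lceil K^{2c+4\delta}\rceil$, so that $D=O(K^{c+2\delta})$.

Choose $\rho<\rho'<1/t$, and reserve $\lfloor\rho'K\rfloor$ probe samples for screening. Compute $\hat G_j$ from the remaining $\Omega(K)$ samples.

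**The statistic.** Given $N_*=j$, the wrong counts are multinomial with $K'=K-j$ trials. A wrong answer is ahead of the truth when its count reaches $j$ or $j+1$, according to the tie order. For $j\le K^{1-c}$, assign it the corresponding threshold $y$ from Lemma D.3.

Let $Y_j$ count the answers that reach their thresholds among the first $k_1$ wrong screening samples. Set $T_j=1$ if that many wrong samples exist and $Y_j\le K^{c+\delta}$, and set $T_j=0$ otherwise. For $j>K^{1-c}$, set $T_j=1$.

Our statistic is $\sum_{j=1}^KT_j\hat G_j$. Its size is $K^{O(D)}$. By independence, its mean on a fixed problem is $\sum_j(\mathbb ET_j)G_j+o(1)$.

**Its bias.** Write $P_j=\mathbb P[N_*=j]$. Terms with $P_j=0$ have $G_j=0$. For the others, put $s_j=\mathbb P[Z<L\mid N_*=j]$ and $\mu_j=\mathbb E[Z\mid N_*=j]$.

For $j>K^{1-c}$ we have $Z\le K/j\le m$, so $|G_j-P_js_j|\le\varepsilon P_j/4$. For smaller $j$, sum Lemma D.3 over the at most $K^3$ wrong answers. Given enough wrong samples,
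$$K^{-c-o(1)}(\mu_j-1)\le\mathbb EY_j\le K^{c+o(1)}(\mu_j+2).$$

If $\mu_j>m/6$, then (2) gives $s_j=o(1)$ and $\mathbb ET_j\le\exp(-K^{c+3\delta})$. Since $|G_j|\le K^{O(D)}$, we get $(\mathbb ET_j)|G_j|\le K^{-2}$.

If $\mu_j\le m/6$, then (2) gives $\mathbb P[Z>m\mid N_*=j]\le2^{-m}$. Since $D\log K=o(m)$,
$$|G_j-P_js_j|\le(\varepsilon/4+o(1))P_j.$$
It remains to bound $\sum_jP_js_j(1-\mathbb ET_j)$ over these $j$.

- When $\mu_j>\log K$, (2) gives $s_j=o(1)$.
- When $\mu_j\le\log K$, Markov's inequality gives $Y_j\le K^{c+\delta}$ with high probability, provided there are enough wrong samples.
- If $\theta(a^*)\le K^{-c/2}$, there are enough wrong samples with high probability. Otherwise $\sum_{j\le K^{1-c}}P_j=o(1)$.

The total bias is therefore at most $\varepsilon/4+o(1)$, uniformly over problems. Hence $\log n_b\le K^{c(t')+2\delta+o(1)}$. Let $t'\downarrow t$ and $\delta\downarrow0$. □
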